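\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof that the Bayes Factor Converges to the Likelihood Ratio
in Two Non-Nested Model Selection Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forensic evidence about the source of a trace may be summarized by a Bayes
Factor or by a likelihood ratio. Ommen and Saunders stated that, under the
assumptions of the Bernstein--von Mises Theorem, the first converges to the
second when the reference data grow and the evidence stays fixed. This article
gives a short, self-contained proof for both the common-source and the
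specific-source problem, with almost sure convergence. Using the posteriors of
both models confines the likelihood ratio function to a small ball on which it
is nearly constant, so no normal approximation, estimator or tail bound for
that function is needed. An example shows that the theorem fails if its
assumptions are imposed on the second model alone. The accompanying credible
interval theorem is also proved, under a nondegeneracy condition that cannot be
omitted.
\end{abstract}

\section{Introduction}

Two statisticians who agree on a pair of sampling models may still report
different values for the same evidence. One averages over the unknown
parameters and obtains a Bayes Factor. The other asks for the ratio of the
likelihoods at the true parameters. It matters in forensic science, where both
numbers go by the same name, to know that enough reference data will remove the
difference. This is the main theorem of \citet{OS19}, stated there once for each
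of two problems (their Theorems 1 and 2).

Their approach is to write the Bayes Factor as a posterior mean of the
likelihood ratio function and then approximate the posterior by a normal law.
The obstacle is that the function may be unbounded. We avoid it by writing the
identity on a ball around the true parameter. What remains is to show that two
posterior probabilities tend to one, and we do this directly with a union bound
and one interchange of integrals. The devices are classical and are credited
below; the contribution is the resulting proof.

Section~\ref{models} puts the two problems in one notation, and
Section~\ref{methods} defines the two statistics. Section~\ref{results} states
the results, and Section~\ref{example} shows why their hypotheses take the form
they do. The whole proof of the main theorem is in Appendix~\ref{B}. Comments on
\citet{OS19} refer to the arXiv version; we have not compared it with the text
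of the later article \citet{OS21}.

\section{Non-Nested Model Selection}\label{models}

Both problems have a growing part and a fixed part. The growing part is the
reference data $Y_1,\dots,Y_n$, which under either model are independent with
law $P_\theta$. Here $\theta\in\Theta\subseteq\mathbb{R}^d$, and $P_\theta$ has
a jointly measurable density $p_\theta$ with respect to a $\sigma$-finite
measure $\mu$. The fixed part is the unknown-source evidence, whose likelihood
under model $M_j$ is a measurable function $f_j(\theta)$, $j=1,2$.

We write $P_\theta^n$ and $p_\theta^n$ for the product law and density. The true
parameter $\theta_0$ is interior to $\Theta$ and is abbreviated to $0$ in
subscripts. All balls are centered at $\theta_0$, and all stochastic limits are
taken under $\theta_0$ as $n\to\infty$.

\subsection{Common-Source Models}

The question is whether two samples $\mathbf{x_b}$ and $\mathbf{x_c}$ come from
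one random subject of a population ($M_1$) or from two ($M_2$). Here
$\theta=\theta_a$ describes the population, $Y_i$ collects the measurements on
the $i$th reference subject, and
\[
f_1(\theta)=f(\mathbf{x_b},\mathbf{x_c}\mid\theta_a,M_1),\qquad
f_2(\theta)=f(\mathbf{x_b}\mid\theta_a)\,f(\mathbf{x_c}\mid\theta_a).
\]

\subsection{Specific-Source Models}

The question is whether a sample $\mathbf{x_c}$ comes from a designated subject
with parameter $\theta_b$ ($M_1$) or from a random subject of the population
($M_2$). As in \citet{OS19}, there are $n$ reference subjects and $n$
measurements on the designated subject. Let $Y_i$ pair the $i$th of each. Then
$\theta=(\theta_a,\theta_b)$ and
\[
f_1(\theta)=f(\mathbf{x_c}\mid\theta_b,M_1),\qquad
f_2(\theta)=f(\mathbf{x_c}\mid\theta_a,M_2).
\]
From here on the two problems need not be distinguished.

\section{Methods}\label{methods}

\subsection{The Likelihood Ratio}

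The likelihood ratio function is $\lambda=f_1/f_2$, and the true likelihood
ratio is $\lambda_0=\lambda(\theta_0)\in(0,\infty)$. For $\lambda$ to be finite,
$f_1$ must vanish wherever $f_2$ does. We assume this and put $0/0=0$, although
Theorem~\ref{main} does not need it.

\subsection{The Bayes Factor}

Let $\Pi$ be the prior for $\theta$ and let $y=(Y_1,\dots,Y_n)$. The marginal
likelihoods, the Bayes Factor and the two posteriors are
\[
m_j=\int f_j\,p_\theta^n(y)\,d\Pi,\qquad
\beta_n=\frac{m_1}{m_2},\qquad
\Pi_{j,n}(B)=\frac1{m_j}\int_B f_j\,p_\theta^n(y)\,d\Pi .
\]
Thus $\Pi_{j,n}$ is an ordinary posterior for independent, identically
distributed data, with prior proportional to $f_j\,d\Pi$.

\section{Relationships between the LR and the BF}\label{results}

\citet{OS19} start from the identity
\begin{equation}\label{global}
\beta_n=\int\lambda\,d\Pi_{2,n}.
\end{equation}
We use its local form: for every measurable $U\subseteq\Theta$,
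\begin{equation}\label{local}
\beta_n\,\Pi_{1,n}(U)=\int_U\lambda\,d\Pi_{2,n}.
\end{equation}
Both are derived in Appendix~\ref{A}. In Equation~\ref{local}, the values of
$\lambda$ outside $U$ enter only through a probability. The equation is a case
of the bridge identity of \citet{MW96}. The same localization underlies the
theorem that consistent posteriors from two priors merge
\citep[Section~1.3]{GR03}.

\subsection{Asymptotic Results}

Several routes lead from Equation~\ref{global} towards a limit. Doob's theorem,
used in this setting by \citet{O17}, allows unbounded $\lambda$ but excludes an
unspecified null set of true parameters; see \citet{M18}. Weak consistency of
$\Pi_{2,n}$ works at a given $\theta_0$ but covers only bounded $\lambda$. The
theorem of \citet{S65}, the usual source of weak consistency, also requires a
Kullback--Leibler condition that is not assumed here.

\citet{OS19} work under the assumptions of the Bernstein--von Mises Theorem in
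\citet[Theorem~10.1]{V98}. For the posterior $\Pi_{j,n}$ these read as follows.
\begin{itemize}
\item[(A1)] There is a score function $s$, with $I=\E_0ss^T$ finite and
nonsingular, such that
\[
\bigl\|\sqrt{p_\theta}-\sqrt{p_0}-\tfrac12(\theta-\theta_0)^Ts\sqrt{p_0}\bigr\|_{L^2(\mu)}
=o(|\theta-\theta_0|).
\]
\item[(A2)] For every ball $U$ there are tests $\phi_n$ with $\E_0\phi_n\to0$ and
$\sup_{\theta\notin U}\E_\theta(1-\phi_n)\to0$.
\item[(A3)] The measure $f_j\,d\Pi$ is finite, $\Pi$ has a Lebesgue density $\pi$
near $\theta_0$, and $f_j\pi$ is continuous and positive at $\theta_0$.
\end{itemize}
Their statement does not say which model the assumptions refer to. We take them
to hold for both, since Section~\ref{example} shows that the statement is false
if they hold for $M_2$ alone.

\begin{quote}
\begin{thm}[Common-Source and Specific-Source Bayes Factor Consistency]\label{main}
Fix the unknown-source evidence in either problem, and let (A1)--(A3) hold for
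$j=1,2$. Then $\beta_n\to\lambda_0$ almost surely, and hence in probability.
\end{thm}
\end{quote}
See Appendix~\ref{B} for the proof.

\citet{OS19} assume in addition that $\lambda$ is bounded near $\theta_0$, which
follows from (A3), and that the maximum likelihood estimator is consistent,
which we do not need. If the Bernstein--von Mises Theorem is quoted, as it is in
their proof, then Step~1 of Appendix~\ref{B} alone gives their conclusion. The
other two steps remove the need to quote it.

The proof also avoids two gaps in the original argument. That argument applies
the local bound on $\lambda$ over all of $\Theta$. It also asserts that a
sequence of normal laws approaches a point mass in total variation, although
each of them is singular to the point mass.

For completeness, we record what is true when the assumptions concern only
$M_2$. Call $\theta_0$ a Lebesgue point of $\lambda$ if the average of
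$|\lambda-\lambda_0|$ over the ball of radius $r$ tends to zero with $r$. Every
point of continuity is a Lebesgue point.

\begin{quote}
\begin{prop}[Assumptions on the Second Model Only]\label{second}
Let (A1)--(A3) hold for $j=2$. Suppose that $\lambda$ is bounded near $\theta_0$
and that $\theta_0$ is a Lebesgue point of $\lambda$. Then $\beta_n\to\lambda_0$
in probability if and only if $P_0^n(\beta_n<\infty)\to1$.
\end{prop}
\end{quote}
This is a by-product of the lemmas in Appendix~\ref{C} and is proved there.

\subsection{Bayesian Credible Intervals for the LR}

Posterior intervals for forensic likelihood ratios are discussed by
\citet{HA16}. Theorem~3 of \citet{OS19} concerns the interval
\[
\mathcal{I}_n=\beta_n\pm\Phi^{-1}(1-\alpha/2)\,\sigma_n,\qquad 0<\alpha<1,
\]
where $\sigma_n^2$ is the variance of $\lambda$ under $\Pi_{2,n}$ and $\Phi$ is
the standard normal distribution function.

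\begin{quote}
\begin{thm}[Approximate $1-\alpha$ Credible Interval]\label{ci}
Let (A1)--(A3) hold for $j=2$. Suppose that $\lambda$ is differentiable at
$\theta_0$ with gradient $v\ne0$, and that $P_0^n(\sigma_n<\infty)\to1$. Then
$\Pi_{2,n}(\lambda\in\mathcal{I}_n)\to1-\alpha$ in probability.
\end{thm}
\end{quote}
See Appendix~\ref{C} for the proof, which is the only place where we use the
conclusion of the Bernstein--von Mises Theorem. The original statement assumes
two continuous derivatives and $\sigma_n\to0$. These imply our hypotheses on
$\lambda$ and $\sigma_n$ except for $v\neq0$, and without that condition the
conclusion can fail.

\section{Example}\label{example}

Consider a common-source problem with one binary measurement per sample,
evidence $\mathbf{x_b}=\mathbf{x_c}=1$, a uniform prior on $\Theta=(0,1)$, and
$\theta_0=1/2$. Each subject has a latent success probability $\xi$ with mean
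$\theta$. The $Y_i$ are then Bernoulli$(\theta)$, and
$f_1(\theta)=\E_\theta\xi^2$ while $f_2(\theta)=\theta^2$. Assumptions
(A1)--(A3) hold for $j=2$, and the maximum likelihood estimator under $M_2$ is
consistent.

First let $\xi=\theta$ when $\theta<1/2$, and let $\xi$ be Bernoulli$(\theta)$
when $\theta\ge1/2$. Then $\lambda$ equals $1$ and $1/\theta$ on the two ranges,
so $\lambda\le2=\lambda_0$. With $S_n=\sum_iY_i$, the posterior $\Pi_{2,n}$ is
Beta$(S_n+3,\,n-S_n+1)$. If $S_n\le n/2-1$, it gives mass at most $1/2$ to
$[1/2,1)$, and Equation~\ref{global} yields $\beta_n\le3/2$. This event has
limiting probability $1/2$, so $\beta_n$ is not consistent. Thus even a global
bound on $\lambda$ cannot replace regularity under $M_1$.

Next let $\xi=\theta$ for all $\theta$. Then $\lambda\equiv1$ and $\sigma_n=0$,
and $\mathcal{I}_n=\{1\}$ has posterior probability one. Hence $v\ne0$ cannot be
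dropped from Theorem~\ref{ci}.

\section{Conclusions}

Fixed evidence turns the two competing models into two priors for the same
reference data. Once both posteriors have concentrated near $\theta_0$, the
Bayes Factor must be close to the ratio of the two unnormalized prior densities
there, which is the true likelihood ratio. The shape of the posterior matters
only for the credible interval.

\appendix

\section{Bayes Factor Derivations}\label{A}

Since $f_1=\lambda f_2$, we have, whenever $0<m_2<\infty$,
\[
\int_U\lambda\,d\Pi_{2,n}=\frac1{m_2}\int_Uf_1\,p_\theta^n(y)\,d\Pi .
\]
For $U=\Theta$ this is Equation~\ref{global}. If also $0<m_1<\infty$, the right
side equals $\beta_n\Pi_{1,n}(U)$, which gives Equation~\ref{local}.

\section{Consistency Proof}\label{B}

The majority vote in Step~2 is the standard amplification of tests, as in
\citet{S65}. Step~3 is a form of an inequality of \citet{L73}; see
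\citet[Section~2.3]{K21}. Both are proved in place.

\begin{quote}
\begin{thm*}[Bayes Factor Consistency]
If (A1)--(A3) hold for $j=1,2$, then $\beta_n\to\lambda_0$ almost surely.
\end{thm*}
\end{quote}

\begin{proof}
\emph{Step 1: localize.}
Let $\varepsilon>0$. By (A3), there is a ball $U$ on which $f_1\pi$ and $f_2\pi$
are bounded away from zero and their ratio $\lambda$ is within $\varepsilon$ of
$\lambda_0$. Integrate
$(\lambda_0-\varepsilon)f_2\le f_1\le(\lambda_0+\varepsilon)f_2$ over $U$
against $p_\theta^n(y)\,d\Pi/m_2$. When $0<m_1,m_2<\infty$, this gives
\[
(\lambda_0-\varepsilon)\,\Pi_{2,n}(U)\ \le\ \beta_n\,\Pi_{1,n}(U)\ \le\
(\lambda_0+\varepsilon)\,\Pi_{2,n}(U).
\]
As $\varepsilon$ is arbitrary, it suffices to show that, almost surely, each
$\Pi_{j,n}(U)$ is eventually defined and tends to one.

\emph{Step 2: take a majority vote.}
By (A2) and Markov's inequality, for some $k$ the set $Q=\{\phi_k\le1/2\}$ has
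$P_0^k(Q^c)\le1/16$ and $P_\theta^k(Q)\le1/16$ for all $\theta\notin U$. Form
$\ell=\lfloor n/k\rfloor$ disjoint blocks of $k$ observations, and let $A_n$ be
the event that at least half of them lie in $Q$. A union bound over sets of
blocks bounds the chance of a wrong vote by $2^\ell16^{-\ell/2}$, so
\begin{equation}\label{vote}
P_0^n(A_n^c)\le2^{-\ell},\qquad
P_\theta^n(A_n)\le2^{-\ell}\quad(\theta\notin U).
\end{equation}

\emph{Step 3: integrate over the bad samples.}
For any event $E$ and all $\theta$ near $\theta_0$,
\begin{equation}\label{close}
|P_\theta^n(E)-P_0^n(E)|
\le\bigl\|\sqrt{p_\theta^n}-\sqrt{p_0^n}\bigr\|_2
\le\sqrt n\,\bigl\|\sqrt{p_\theta}-\sqrt{p_0}\bigr\|_2
\le C\sqrt n\,|\theta-\theta_0|.
\end{equation}
The three inequalities come from Cauchy--Schwarz, from $1-\rho^n\le n(1-\rho)$
with $\rho=\int\sqrt{p_\theta p_0}\,d\mu$, and from (A1).

Fix $j$ and $\delta>0$, put $d\Lambda=f_j\,d\Pi$, and let $F_n$ be the set of
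samples $y$ for which
\[
\delta\int p_\theta^n(y)\,d\Lambda\ \le\ \int_{U^c}p_\theta^n(y)\,d\Lambda .
\]
Integrating this inequality over $y\in E=F_n\cap A_n$ and using
Equation~\ref{vote} gives
\[
\delta\int P_\theta^n(E)\,d\Lambda\ \le\ \int_{U^c}P_\theta^n(E)\,d\Lambda
\ \le\ 2^{-\ell}\Lambda(\Theta).
\]
On the left, keep only the ball of radius $n^{-2}$. For large $n$, its
$\Lambda$-mass is at least $cn^{-2d}$ with $c>0$, and on it
$P_\theta^n(E)\ge P_0^n(E)-Cn^{-3/2}$ by Equation~\ref{close}. Therefore
\[
P_0^n(F_n)\ \le\ P_0^n(A_n^c)+P_0^n(E)\ \le\
2^{-\ell}+Cn^{-3/2}+\frac{\Lambda(\Theta)}{c\,\delta}\,n^{2d}\,2^{-\ell}.
\]
This is summable in $n$, so almost surely only finitely many $F_n$ occur. Also
$m_j<\infty$ almost surely, because $\int m_j\,d\mu^n=\Lambda(\Theta)<\infty$.
Outside $F_n$ we have $m_j>0$ and $\Pi_{j,n}(U^c)<\delta$. As $\delta$ is
arbitrary, the proof is complete.
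\end{proof}

\section{Credible Interval Proofs}\label{C}

Nothing in this appendix is needed for Theorem~\ref{main}. Assume (A1)--(A3) for
$j=2$, put $d\Lambda=f_2\,d\Pi$, and write $\E_n$ for expectation under
$\Pi_{2,n}$. Steps~2 and~3 apply with $j=2$, so this posterior is almost surely
defined for large $n$.

Let $g\ge0$ be measurable, let $t>0$, and let $A$ be any event. Repeat Step~3,
integrating $t\int p_\theta^n\,d\Lambda\le\int g\,p_\theta^n\,d\Lambda$ over the
part of $A$ where it holds and keeping a ball of small radius $r$. The result is
\begin{equation}\label{weighted}
P_0^n(\E_ng\ge t)\ \le\ P_0^n(A^c)+C\sqrt n\,r
+\frac1{c\,t\,r^d}\int g(\theta)\,P_\theta^n(A)\,d\Lambda .
\end{equation}
We apply it once away from $\theta_0$ and once near $\theta_0$. The second
application borrows the truncated score test of \citet[Lemma~10.3]{V98}.

\begin{quote}
\begin{lem}\label{far}
If $g\ge0$ vanishes on a ball $U$ and $P_0^n(\E_ng<\infty)\to1$, then
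$n\,\E_ng\to0$ in probability.
\end{lem}
\end{quote}

\begin{proof}
Given $\delta>0$, choose an integer $q$ and a constant $K$ such that the event
$D=\{\int g\,p_\theta^q\,d\Lambda\le Kp_0^q\}$ has $P_0^q(D)\ge1-\delta$.
Integration over $D$ gives $\int g\,P_\theta^q(D)\,d\Lambda\le K$. Let
$A=D\times A_{n-q}$, with $A_{n-q}$ the vote of Step~2 for the ball $U$. Then
$\int g\,P_\theta^n(A)\,d\Lambda\le K2^{-\lfloor(n-q)/k\rfloor}$.
Equation~\ref{weighted}, applied to $ng$ with $r=n^{-2}$, gives
$\limsup_nP_0^n(n\E_ng\ge t)\le\delta$ for every $t>0$.
\end{proof}

\begin{quote}
\begin{lem}\label{near}
There are a ball $U_0$ and a constant $a>0$ with the following property. If
$g_n\ge0$ vanish outside $U_0$ and
$\int g_n(\theta_0+h/\sqrt n)\,e^{-a|h|^2}dh\to0$, then $\E_ng_n\to0$ in
probability.
\end{lem}
\end{quote}

\begin{proof}
Let $T=s\ind\{|s|\le L\}$, with $L$ so large that $J=\E_0Ts^T$ is nonsingular.
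By (A1) and Cauchy--Schwarz,
$p_\theta-p_0=(\theta-\theta_0)^Ts\,p_0+o(|\theta-\theta_0|)$ in $L^1(\mu)$.
Hence $\E_\theta T-\E_0T=J(\theta-\theta_0)+o(|\theta-\theta_0|)$. Choose $b>0$
and a ball $U_0$ on which $f_2\pi$ is bounded and
$|\E_\theta T-\E_0T|\ge2b|\theta-\theta_0|$. Put $a=b^2/(2dL^2)$.

Given $\delta>0$, let $A=\{\sqrt n\,|\bar T-\E_0T|\le L/\sqrt\delta\}$, where
$\bar T$ is the average of the $T(Y_i)$. Chebyshev's inequality gives
$P_0^n(A^c)\le\delta$. Suppose $\theta=\theta_0+h/\sqrt n\in U_0$ and
$b|h|\ge L/\sqrt\delta$. Then $A$ forces
$\sqrt n\,|\bar T-\E_\theta T|\ge b|h|$. By Hoeffding's inequality, each
coordinate of $\sqrt n(\bar T-\E_\theta T)$ has absolute value at least $u$ with
probability at most $2e^{-u^2/(2L^2)}$, so
$P_\theta^n(A)\le2d\,e^{-a|h|^2}$. It follows that
$P_\theta^n(A)\le K_\delta\,e^{-a|h|^2}$ on all of $U_0$, with $K_\delta$ free
of $n$.

Take $r=\delta/\sqrt n$ in Equation~\ref{weighted} and change variables to $h$.
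The powers of $n$ cancel, and the last term tends to zero by hypothesis. Thus
$\limsup_nP_0^n(\E_ng_n\ge t)\le(1+C)\delta$ for every $t>0$.
\end{proof}

Let $H=\sqrt n(\theta-\theta_0)$ and
$\Delta_n=n^{-1/2}\sum_iI^{-1}s(Y_i)$. Under (A1)--(A3), the sequence $\Delta_n$
is bounded in probability, and the Bernstein--von Mises Theorem
\citep[Theorem~10.1]{V98} states that
\[
\tau_n=\sup_B\bigl|\Pi_{2,n}(H\in B)-\mathcal{N}(\Delta_n,I^{-1})(B)\bigr|\to0
\quad\text{in probability.}
\]

\begin{quote}
\begin{thm*}[Approximate $1-\alpha$ Credible Interval]
If $\lambda$ is differentiable at $\theta_0$ with gradient $v\ne0$ and
$P_0^n(\sigma_n<\infty)\to1$, then
$\Pi_{2,n}(\lambda\in\mathcal{I}_n)\to1-\alpha$ in probability.
\end{thm*}
\end{quote}

\begin{proof}
Limits of random quantities in this proof are in probability. We show that
$W=\sqrt n(\lambda-\lambda_0)$ is close in posterior mean square to a normal
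variable. Choose constants $R_n\to\infty$ so slowly that $R_n=o(\sqrt n)$ and
$R_n^2\tau_n\to0$, and put $\psi_n(h)=v^Th\,\ind\{|h|\le R_n\}$.

Take a ball $U\subseteq U_0$ on which $|\lambda-\lambda_0|$ is at most a
constant times $|\theta-\theta_0|$. As a function of $h$, the quantity
$(W-\psi_n(H))^2\ind_U$ tends to zero pointwise and is at most a constant times
$|h|^2$. Its posterior mean tends to zero by dominated convergence and
Lemma~\ref{near}. Outside $U$ we have $\psi_n(H)=0$ for large $n$, and
Lemma~\ref{far} applies to $(\lambda-\lambda_0)^2\ind_{U^c}$. Hence
$\E_n(W-\psi_n(H))^2\to0$.

Given the data, couple $\theta\sim\Pi_{2,n}$ with
$G\sim\mathcal{N}(\Delta_n,I^{-1})$ so that $H\ne G$ has probability $\tau_n$.
Then
\[
\E_n\bigl(\psi_n(H)-\psi_n(G)\bigr)^2\le4|v|^2R_n^2\tau_n\to0,\qquad
\E_n\bigl(\psi_n(G)-v^TG\bigr)^2\le\frac{|v|^2\,\E_n|G|^4}{R_n^2}\to0 .
\]
Together these give $\E_n(W-v^TG)^2\to0$. Comparing means and standard
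deviations, and using Equation~\ref{global}, we obtain
\[
\sqrt n(\beta_n-\lambda_0)-v^T\Delta_n\to0,\qquad
\sqrt n\,\sigma_n\to\gamma=(v^TI^{-1}v)^{1/2}>0 .
\]
Therefore $\E_n\{(\lambda-\beta_n)/\sigma_n-Z\}^2\to0$, where
$Z=v^T(G-\Delta_n)/\gamma$ is standard normal given the data. The claim follows
from Markov's inequality and the continuity of $\Phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{second}]
Finiteness is necessary because $\lambda_0<\infty$. For the converse, let
$g=|\lambda-\lambda_0|$ and take a ball $U\subseteq U_0$ on which $g$ is
bounded. By Equation~\ref{global},
$|\beta_n-\lambda_0|\le\E_n(g\ind_U)+\E_n(g\ind_{U^c})$. The second term tends
to zero in probability by Lemma~\ref{far}. Lemma~\ref{near} applies to the
first: the Lebesgue point property gives
$\int_{|h|\le R}g(\theta_0+h/\sqrt n)\,dh\to0$ for each $R$, and the bound on
$g\ind_U$ makes the Gaussian integral over $|h|>R$ uniformly small for large
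$R$.
\end{proof}

\end{document}
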